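# Perturbation Annihilation with a Self-Tuned Window: Exact Convergence, Alertness and a Young-Type Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive observers with perturbation annihilation average their data over a window whose proper width depends on the unknown perturbation. A fixed window generally leaves a steady-state error, and a growing one reacts to parameter changes ever more slowly. It is shown that the width can be selected online so that neither defect occurs. Nonlinear systems in output-injection form are considered under a matching condition, a rank condition and uniform-in-time independence of some known regressor elements from the perturbation. If the parameters switch $N<\infty$ times, then the parameter, state and perturbation errors converge to zero. The total time they spend outside an $O(\varepsilon)$-neighborhood of zero is $O((N+1)^{\nu}+\tau^{\nu'})$. Here $\tau$ is an unknown width sufficient for accuracy of order $\varepsilon$, and the designer chooses any finite exponents with $1/\nu+1/\nu'=1$. Even for single-output systems with one unknown gain of a sinusoidal input, no causal estimator attains such a bound with $1/\nu+1/\nu'>1$. For these systems, exactness and alertness are incompatible if the independence is not required to be uniform in time.

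## I. Introduction

An adaptive observer used for monitoring has two tasks. While the plant does not change, its estimates should converge to the true values despite external perturbations (*exactness*). When a fault changes the parameters, it should follow them equally well whether the fault occurs early or late (*alertness*).

The classical adaptive observers [1], [2] were designed for unperturbed plants. For plants with known parameters, M. Corless and J. Tu [3] reconstructed the state and an unknown input by high gain. A. Glushchenko and K. Lastochkin supplemented dynamic regressor extension and mixing [4] with a perturbation annihilation step [5], and in [6] they combined it with a high-gain observer. The errors of that observer converge to a neighborhood of zero, which shrinks as the width $T$ of a sliding window grows. Their recent study [7] gives a guarantee of the same type. Exact convergence was obtained in [8], [9] by averaging over the whole past, so the weight of new data tends to zero. Alert estimators were proposed in [10], [11], but they are exact only without persistent perturbations, and the robust detector of [11] needs a prior perturbation bound. These solutions leave the following main drawback.

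**MD.** The width that provides a given accuracy depends on the unknown perturbation. A finite width gives up exactness, and averaging over the whole past gives up alertness.

It is therefore natural to ask whether the observer of [6] can select its own window, and what this costs. Data-driven windows are well known in statistics [12], [13] and in learning under drift [14]–[16]. Those methods rely on a known law for the decay of the averaged noise, typically $T^{-1/2}$. The independence condition of [6], [7] supplies no such law. A disagreement between two windows may mean either a fault or a slowly averaging perturbation.

In this study an observer is constructed that is both exact and alert. A designer who knows a sufficient width $\tau$ spends time at most $(N+1)\tau$ in error over $N$ switches. For every increasing bijection $g$ of $[0,\infty)$, this product obeys the Young-type inequality
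$$(N+1)\tau\le Y(N,\tau):=(N+1)\,g(N+1)+\tau\,g^{-1}(\tau).\tag{1}$$
For each $g$ that satisfies a doubling condition, the right-hand side is attained up to a constant without knowledge of $N$ or $\tau$. Conversely, on a simple subclass of systems, neither of its terms can be reduced by more than constants while the other is kept.

The solution compares several windows, as in Lepskii's method [12], and lengthens the trusted window after each disagreement. The latter idea comes from the growing timeouts used in distributed computing [17], [18]. It is applied here at infinitely many accuracy levels at once. The converse is a two-point argument, and trade-off frontiers of a similar kind are known for bandit problems [19].

Section II states the problem. Section III contains the observer, its analysis and the lower bounds. Section IV treats the Duffing oscillator.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\sigma_{\min}$ is the least singular value, and $\dagger$ denotes the pseudoinverse. $|I|$ is the length of an interval $I\subset[0,\infty)$, and $\operatorname{meas}$ is the Lebesgue measure. The numbers $1,2,4,\dots$ are called dyadic. The letter $c$ denotes positive constants that may change from line to line.

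## II. Problem Statement

We take the systems of [6] and allow the parameters to switch:
$$\dot x=Ax+\phi(y,u)+G(y,u)\theta(t)+D\delta(t),\qquad y=Cx,\qquad x(0)=x_0.\tag{2}$$
Here $x\in\mathbb R^n$, the signals $y$ and $u$ are measured, and $\delta$ is an unknown perturbation. The matrices $A,C,D$ and the maps $\phi,G$ are known. Solutions are assumed to exist on $[0,\infty)$ and to be unique. A solution together with its signals $u,\theta,\delta$ is called a *run*.

The vector $\theta(t)$ belongs to a known compact convex set $D_\theta\subset\mathbb R^q$ of diameter $d>0$. It is right-continuous and piecewise constant, with switches at $0<t_1<\dots<t_N$, and we put $t_0=0$. The number $N\ge0$ and the instants $t_i$ are unknown, and no dwell time is imposed. An interval $I$ is *quiet* if its interior contains no switch. The value of $\theta$ on that interior is denoted by $\theta_I$.

**Assumption 1.** *The signal $\delta$ is Lipschitz, with $\|\delta\|\le\delta_{\max}$ and $\|\dot\delta\|\le\dot\delta_{\max}$. Along the run, $\|G(y,u)\|\le G_{\max}$.*

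**Assumption 2.** *The matrix $D$ has full column rank, and there exist $P>0$, $Q>0$, $L$, $M$ such that*
$$(A+LC)^\top P+P(A+LC)=-Q,\qquad D^\top P=MC.\tag{3}$$

Let $\tilde x=\hat x-x$, $\tilde\delta=\hat\delta-\delta$, $\tilde\theta=\hat\theta-\theta$. The first aim is exactness:
$$\lim_{t\to\infty}\big(\|\tilde x(t)\|+\|\tilde\delta(t)\|+\|\tilde\theta(t)\|\big)=0.\tag{4a}$$
The second aim is alertness. For every $\eta>0$, the *time in error*
$$\mathcal T(\eta)=\operatorname{meas}\{t\ge0:\ \|\tilde\theta(t)\|>\eta\}\tag{4b}$$
must have a finite bound in which the instants $t_i$ do not appear. The same is required for $\tilde x$ and $\tilde\delta$.

Unlike in [6], [7], the limits in (4a) are zero, and no width has to be matched to the perturbation. The bounds in Assumption 1 are not known to the observer.

## III. Main Result

The state and perturbation are reconstructed by the observer of [3], [6] with a growing gain:
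$$\begin{aligned}
\dot{\hat x}&=A\hat x+\phi(y,u)+G(y,u)\hat\theta+D\hat\delta+L(C\hat x-y),\\
\hat\delta&=-\mu(t)M(C\hat x-y),\qquad \mu(t)=1+t.
\end{aligned}\tag{5}$$
Subsection A defines $\hat\theta$, Subsection B analyzes (5), and Subsection C shows what no estimator can do.

### A. Parameter estimation with a self-tuned window

We use the parameterization of [6]. Let $A_K=A-KC$ be Hurwitz (for example, $K=-L$), let $\mathcal L=[1\ \cdots\ 1]$ and let $\alpha>0$. With zero initial conditions, define
$$\begin{gathered}
\dot\chi=A_K\chi+Ky+\phi(y,u),\qquad \dot\Omega=A_K\Omega+G(y,u),\qquad \varphi^\top=\mathcal LC\Omega,\\
\varphi_f=\tfrac{\alpha}{s+\alpha}\varphi,\qquad \psi=\varphi-\varphi_f,\qquad z=\tfrac{s}{s+\alpha}\mathcal L(y-C\chi).
\end{gathered}$$
Let $h$ be the impulse response of $\frac{s}{s+\alpha}\mathcal LC(sI_n-A_K)^{-1}$, so that $\|h(t)\|\le h_0e^{-\lambda t}$ for some $h_0,\lambda>0$. Since $\frac{d}{dt}(x-\chi)=A_K(x-\chi)+G\theta+D\delta$, we have
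$$z(t)=\psi^\top(t)\theta(t)+f(t)+e(t),\tag{6}$$
where
$$f(t)=\int_0^th(t-t')D\delta(t')\,dt',\qquad e(t)=h(t)x_0+\int_0^th(t-t')G(t')[\theta(t')-\theta(t)]\,dt'.$$
If $t_i$ is the last of $t_0,\dots,t_N$ not exceeding $t$, the second integrand vanishes for $t'\ge t_i$. Hence
$$|e(t)|\le e_0e^{-\lambda(t-t_i)},\qquad e_0=h_0\big(\|x_0\|+G_{\max}d/\lambda\big).\tag{7}$$

Let $\zeta$ consist of the elements of $\bar\varphi=[\varphi^\top\ \varphi_f^\top]^\top$ that are known to be independent of the perturbation. Any other measured signal of dimension at least $q$ with $\|\zeta\|\le\zeta_{\max}$ may be used instead. Put $\Psi_I=\int_I\zeta\psi^\top dt$. Two conditions are imposed on the run.

**I)** *Uniform independence:* $\displaystyle\lim_{T\to\infty}\ \sup_{|I|\ge T}\ \frac1{|I|}\Big\|\int_I\zeta f\,dt\Big\|=0$.

**R)** *Rank:* there exist unknown $\beta>0$ and $T_f>0$ such that $\sigma_{\min}(\Psi_I)\ge\beta|I|$ for every quiet $I$ with $|I|\ge T_f$.

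*Remark 1.* Condition **I** is the independence condition of [6] in the uniform form of [7, Definition 3], required at zero lag only. Condition **R** follows from conditions C1 and C3 of [6] if they hold with common constants on all long quiet windows.

Indeed, let $\Phi$ be the average of $\bar\varphi\bar\varphi^\top$ over $I$ and let $\mathcal D=[I_q\ \ {-I_q}]^\top$. The eliminators and the annihilator of [6] satisfy $\zeta=\mathcal L_2^\top\bar\varphi$, $\mathcal L_1\mathcal L_1^\top+\mathcal L_2\mathcal L_2^\top=I_{2q}$ and $\mathcal H^\top\mathcal D=0$. Thus $\Psi_I=|I|\mathcal L_2^\top\Phi\mathcal D$. Conditions C1 and C3 confine $\Phi$ to a compact set on which $\Phi$ and $\mathcal H^\top\Phi^{-1}\mathcal L_1$ are nonsingular. If $\mathcal L_2^\top\Phi\mathcal Dv=0$, then $\Phi\mathcal Dv=\mathcal L_1v'$ for some $v'$, and $\mathcal H^\top\Phi^{-1}\mathcal L_1v'=0$. So $v'=0$ and $v=0$, and compactness gives $\beta$.

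For each window we use the instrumental variable estimate, whose link with bias elimination is well known [20]:
$$\vartheta(I)=\operatorname{proj}_{D_\theta}\Big(\Psi_I^\dagger\int_I\zeta z\,dt\Big).\tag{8}$$
The *decorrelation time* $T_\varepsilon$ is the least $T\ge0$ such that $\|\int_I\zeta f\,dt\|\le\beta\varepsilon|I|$ whenever $|I|\ge T$. By **I** it is finite for all $\varepsilon>0$. Put
$$\tau_\varepsilon=2T_\varepsilon+\frac{c_0}{\varepsilon},\qquad c_0=d\max\{1,T_f\}+\frac{\zeta_{\max}e_0}{\beta\lambda}.\tag{9}$$

**Lemma 1.** *Under Assumption 1 and conditions **I**, **R**, every quiet interval satisfies*
$$\|\vartheta(I)-\theta_I\|\le\varepsilon\big(1+\tau_\varepsilon/|I|\big)\quad\text{for all }\varepsilon>0.$$

*Proof.* If $|I|<T_f$, the error is at most $d\le c_0/|I|$. Otherwise (6), **R** and the nonexpansiveness of the projection bound it by $\|\int_I\zeta(f+e)\,dt\|/(\beta|I|)$. The interval $I=[t',t'']$ is the difference of $[t',t''+T_\varepsilon]$ and $[t'',t''+T_\varepsilon]$, so $\|\int_I\zeta f\,dt\|\le\beta\varepsilon(|I|+2T_\varepsilon)$. By (7), $\|\int_I\zeta e\,dt\|\le\zeta_{\max}e_0/\lambda$. Adding the two bounds proves the claim. ∎

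In particular, a sliding window of width $\tau_\varepsilon$ gives $\mathcal T(2\varepsilon)\le(N+1)\tau_\varepsilon$. This is the benchmark on the left of (1). It cannot be implemented, because $\tau_\varepsilon$ is unknown.

To introduce the proposed law, choose an increasing bijection $g$ of $[0,\infty)$ and a number $\kappa>1$ such that
$$g(1)=1,\qquad g(2k)\le\kappa g(k)\quad\text{for }k\ge1.\tag{10}$$
An example is $g(k)=k^{\nu-1}$ with $\nu>1$. For $k\ge1$, let $w(k)$ be the least dyadic number not less than $g(k)$. Then $w(k)<2g(k)$.

Fix $\theta^\circ\in D_\theta$. For a dyadic $W\le t$, define the last completed block of width $W$ and its estimate:
$$J_W(t)=\big[W(\lfloor t/W\rfloor-1),\ W\lfloor t/W\rfloor\big]\subset(t-2W,t],\qquad \vartheta_W(t)=\vartheta(J_W(t)).$$
For $W>t$, put $\vartheta_W(t)=\theta^\circ$. The blocks depend only on $\lfloor t\rfloor$, and a narrower block starts later than a wider one.

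The law has levels $j=0,1,\dots$ with tolerances $r_j=2^{-j}d$. Level $j$ is active for $t\ge2^j$. It stores a counter $k_j$, initially $1$, and the instant $a_j$ of its last alarm, initially $0$. Once at each integer $t\ge2^j$, it checks whether some dyadic $W$ satisfies
$$w(k_j)<W\le t,\qquad J_W(t)\subset[a_j,t],\qquad \|\vartheta_W(t)-\vartheta_{w(k_j)}(t)\|>2r_j.\tag{11}$$
If so, it raises an *alarm* and sets $k_j:=k_j+1$, $a_j:=t$.

The output of level $j$ is $\hat\theta_j(t)=\vartheta_{w(k_j)}(t)$, taken with the updated counter. Let $\Pi_j$ be the projection onto the closed ball with center $\hat\theta_j(t)$ and radius $3r_j$. The estimate is $\hat\theta(t)=\theta^\circ$ for $t<1$, and
$$\hat\theta(t)=\Pi_0\,\Pi_1\cdots\Pi_{\lfloor\log_2t\rfloor}\,\theta^\circ\qquad\text{for }t\ge1.\tag{12}$$
Each projection moves a point toward a center in $D_\theta$, so $\hat\theta(t)\in D_\theta$. The law needs no delay line and stores $O(\log t)$ numbers.

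**Theorem 1.** *Let Assumption 1, conditions **I**, **R** and (10) hold. For $\varepsilon\in(0,d/2]$, put $\tau=\tau_\varepsilon$ and $R=2\kappa\max\{\tau,g(N+1)\}$. Then the law (11), (12) ensures $\|\tilde\theta(t)\|\le24\varepsilon$ for all $t\ge0$ outside*

1. *the intervals $[t_i,t_i+2R)$, $i=0,\dots,N$, and*
2. *at most $g^{-1}(\tau)\log_2(d/\varepsilon)$ further intervals, of total length at most $8\tau g^{-1}(\tau)$.*

*Consequently $\tilde\theta(t)\to0$, and for all such $\varepsilon$ simultaneously,*
$$\mathcal T(24\varepsilon)\le(4\kappa+8)\,Y(N,\tau_\varepsilon).\tag{13}$$

*Proof.* Let $j_*$ be the largest $j$ with $r_j\ge2\varepsilon$. Then $r_{j_*}<4\varepsilon$ and $2^{j_*+1}\le d/\varepsilon\le\tau$. Let $W_*\in[\tau,2\tau)$ be dyadic, and put
$$W_j=2^{j-j_*}W_*\quad(0\le j\le j_*),\qquad \bar k=g^{-1}(\tau)>1.$$
Each $W_j$ is dyadic, and $2^{j+1}\le W_j<R$. By Lemma 1, every quiet $I$ with $|I|\ge W_j$ satisfies
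$$\|\vartheta(I)-\theta_I\|\le\varepsilon(1+2^{j_*-j})\le r_j.\tag{14}$$

*Step 1: the counters are bounded.* Fix $j\le j_*$. Call a counter value $k$ *low* if $w(k)<W_j$. In that case $g(k)\le w(k)\le W_*/2<\tau$, so $k<\bar k$. Thus there are fewer than $\bar k$ low values, and each of them produces at most one alarm.

Consider an alarm at time $t$ raised by a counter value that is not low. Both blocks in (11) lie in $[a_j,t]$ and have width at least $W_j$. If $[a_j,t]$ were quiet, (14) would contradict the last inequality in (11). Hence $(a_j,t)$ contains a switch. These open intervals are disjoint for different alarms, so there are at most $N$ such alarms.

It follows that $k_j\le\bar k+N+1$ at all times. By (10),
$$w(k_j)\le2g\big(2\max\{\bar k,N+1\}\big)\le R.\tag{15}$$

*Step 2: the accuracy of one level.* Let $t$ lie outside the intervals of item 1. Then $t\ge2R$, all levels $j\le j_*$ are active, and $\theta$ is constant on $(t-2R,t]$. Every block $J_W(t)$ with $W\le R$ is therefore quiet, with parameter $\theta(t)$.

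If the current value $k_j$ is not low, (14) and (15) give $\|\hat\theta_j(t)-\theta(t)\|\le r_j$.

Suppose that $k_j$ is low and $t\ge a_j+2W_j$. Then $a_j<\lfloor t\rfloor$, so the test at $\lfloor t\rfloor$ used the current $k_j,a_j$ and raised no alarm. The width $W=W_j$ meets the first two requirements of (11), so it fails the third: $\|\vartheta_{W_j}(t)-\hat\theta_j(t)\|\le2r_j$. Together with (14), this gives
$$\|\hat\theta_j(t)-\theta(t)\|\le3r_j.\tag{16}$$

Thus, outside item 1, (16) can fail only on the intervals $[a_j,a_j+2W_j)$, one for each low value of each level $j\le j_*$. Their number is at most $\bar k(j_*+1)\le\bar k\log_2(d/\varepsilon)$. Their total length is at most $\bar k\sum_j2W_j\le4\bar kW_*\le8\bar k\tau$. These are the intervals of item 2.

*Step 3: the combination of levels.* Outside items 1 and 2, $\theta(t)$ belongs to the balls of all levels $j\le j_*$. After $\Pi_{j_*}$ is applied in (12), the point is within $6r_{j_*}<24\varepsilon$ of $\theta(t)$, whatever the finer levels did. The remaining projections are nonexpansive and fix $\theta(t)$. Hence $\|\tilde\theta(t)\|\le24\varepsilon$.

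The exceptional set is bounded and $\varepsilon$ is arbitrary, so $\tilde\theta\to0$. Finally, $(N+1)\max\{\tau,g(N+1)\}\le Y(N,\tau)$, because either $\tau\le g(N+1)$ or $N+1<g^{-1}(\tau)$. This proves both (1) and (13). ∎

The bound (13) is uniform over any family of runs with common bounds on $N$, $T_\varepsilon$ and $c_0$. If $\zeta$ is generated by an open-loop input, the product $\zeta f$ does not depend on the switches at all.

### B. Stability analysis

**Theorem 2.** *Let Assumptions 1, 2, conditions **I**, **R** and (10) hold. Then the observer (5), (11), (12) ensures (4a), and for all $\varepsilon\in(0,d/2]$,*
$$\operatorname{meas}\{t:\ \|\tilde x(t)\|+\|\tilde\delta(t)\|>c\,\varepsilon\}\le c\,Y(N,\tau_\varepsilon).\tag{17}$$
*The constant $c$ depends only on the matrices in (2), (3), the bounds in Assumption 1, $d$, $\kappa$ and $\|\tilde x(0)\|$.*

*Proof.* Put $A_L=A+LC$, $\Sigma=D^\top PD>0$ and $\bar x=\tilde x+\mu^{-1}D\Sigma^{-1}\delta$. By (3) and (5), $\tilde\delta=-\mu D^\top P\bar x$. Since $\dot{\tilde x}=A_L\tilde x+G\tilde\theta+D\tilde\delta$ and $\dot\mu=1$, almost everywhere we have
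$$\begin{aligned}
\dot{\bar x}&=(A_L-\mu DD^\top P)\bar x+\varrho,\\
\dot{\tilde\delta}&=-\mu\big\{\Sigma\tilde\delta+D^\top P[(A_L+\mu^{-1}I_n)\bar x+\varrho]\big\},
\end{aligned}$$
where
$$\varrho=G\tilde\theta-\mu^{-1}A_LD\Sigma^{-1}\delta+D\Sigma^{-1}\tfrac{d}{dt}(\mu^{-1}\delta),\qquad \|\varrho\|\le c\big(\|\tilde\theta\|+\mu^{-1}\big).$$
Let $V=\bar x^\top P\bar x$ and $U=\|\tilde\delta\|^2$. Using (3) and completing squares, we obtain for some $\rho>0$
$$\dot V\le-4\rho V+c\|\varrho\|^2,\qquad \dot U\le-\mu\big[4\rho U-c(V+\|\varrho\|^2)\big].\tag{18}$$
As $\|\tilde\theta\|\le d$ and $\mu\ge1$, it follows that $V,U\le c$ for all $t$.

Extend each exceptional interval of Theorem 1 to the right by $\ell=\rho^{-1}\ln(d/\varepsilon)$, and let $t$ lie outside the extended intervals. On $[t-\ell,t]$ we have $\|\tilde\theta\|\le24\varepsilon$ and $\mu\ge2R\ge d/\varepsilon$, so $\|\varrho\|\le c\varepsilon$. The first inequality in (18) gives $V\le c(e^{-2\rho\ell}+\varepsilon^2)\le c\varepsilon^2$ on $[t-\ell/2,t]$. The second, integrated over this half-interval, gives $U(t)\le c\varepsilon^2$. Hence $\|\tilde x(t)\|+\|\tilde\delta(t)\|\le c\varepsilon$.

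The union of the extended intervals is bounded, which yields (4a). Because $\ln^2(d/\varepsilon)\le c\,d/\varepsilon\le c\tau$, the extension adds a measure of at most
$$\ell\big[N+1+\bar k\log_2(d/\varepsilon)\big]\le c\tau(N+1+\bar k)\le c\,Y(N,\tau).$$
This proves (17). ∎

### C. Lower bounds

The lower bounds are proved on the following subclass of (2). Assumption 2 holds, the signals $y,u,\delta,\theta$ are scalar, $\phi$ is arbitrary, and
$$G(y,u)=bu,\qquad u=\sin t,\qquad C(\mathrm iI_n-A_K)^{-1}b\ne0,\qquad \zeta=[\varphi\ \ \varphi_f]^\top,\tag{19}$$
with a constant vector $b$ and $\mathrm i^2=-1$.

Here $\zeta$ and $\psi$ are the same in all runs. Up to exponentially decaying terms they are sinusoids of unit frequency, and $\psi$ has nonzero amplitude. Since $\|\Psi_I\|\ge2^{-1/2}\int_I\psi^2dt$, condition **R** holds with constants $\beta,T_f$ that we now fix.

An *estimator* is any causal map from $y$ to a measurable signal $\hat\theta$. Fix $\gamma\ge1$ and $\varepsilon>0$. Let $\mathcal R(N,T)$ be the set of runs that have at most $N$ switches, satisfy **I** with $T_\varepsilon\le T$, and have $\|x_0\|,\delta_{\max},\dot\delta_{\max}\le1$. For a given estimator, put
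$$B(N,T)=\sup_{\mathcal R(N,T)}\mathcal T(\gamma\varepsilon).$$

**Theorem 3.** *For each system of the subclass (19) and each $\gamma\ge1$ there exist $c_1>0$ and $\varepsilon_0\in(0,d/2]$ such that the following statements hold for all $\varepsilon\le\varepsilon_0$ and every estimator.*

1. *For all $N\ge0$ and $T\ge\pi/c_1$,*
$$B(N,0)+B(0,T)\ge c_1(N+1)T.\tag{20}$$
2. *If $\tilde\theta\to0$ in all runs with constant $\theta$ and a periodic Lipschitz $\delta$ satisfying **I**, then $B(N,0)/N\to\infty$ as $N\to\infty$.*
3. *There is no finite function $S(N,T)$ such that, in all runs from $\mathcal R(N,T)$, $|\tilde\theta|\le\gamma\varepsilon$ outside the intervals $[t_i,t_i+S(N,T))$.*
4. *Suppose that, for $x_0=0$ and each fixed $\delta$ satisfying Assumption 1 and **I**, $\mathcal T(\gamma\varepsilon)$ is bounded over all runs with one switch. Then there is a run with constant $\theta$ that satisfies Assumption 1 and $t^{-1}\int_0^t\zeta f\,dt'\to0$, but in which $\tilde\theta\not\to0$.*

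*Proof.* We first show that a perturbation can imitate switches. By (3), $MCD=D^\top PD>0$, so $CD\ne0$. The matrix $\Gamma=I_n-D(CD)^{-1}C$ maps into $\ker C$. For $\xi\in\ker C$ we have $\xi^\top PD=0$, and therefore
$$2\xi^\top P\Gamma A\xi=2\xi^\top P(A+LC)\xi=-\xi^\top Q\xi.$$
Thus $\Gamma A$ is Hurwitz on $\ker C$.

Put $\Delta=3\gamma\varepsilon$. Let $v$ be piecewise constant, with $|v|\le\Delta$ and with jumps only at multiples of $2\pi$. Define
$$\dot\xi=\Gamma(A\xi+bvu),\quad \xi\in\ker C,\qquad \delta_v=(CD)^{-1}C(A\xi+bvu).\tag{21}$$
We take either $\xi(0)=0$ or, for periodic $v$, the solution bounded on $\mathbb R$. Since $u$ vanishes at the jumps, $vu$ is Lipschitz. Hence $\|\xi\|,|\delta_v|,|\dot\delta_v|\le c\Delta$.

Equation (21) gives $\dot\xi=A\xi+bvu-D\delta_v$ and $C\xi=0$. So, if $x$ solves (2) with the pair $(\theta+v,\delta)$, then $x-\xi$ solves it with the pair $(\theta,\delta+\delta_v)$ and has *the same output*. Let $\bar\theta$ be the midpoint of $D_\theta$, and choose $\varepsilon_0$ so small that $\Delta\le d/2$ and $c\Delta\le1$.

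*Statements 1 and 2.* Let $H$ be a positive multiple of $2\pi$, and let $v(t)=(-1)^{\lfloor t/H\rfloor}\Delta$. Consider two runs:

- Run A has $\theta\equiv\bar\theta$, $\delta=\delta_v$ and $x_0=-\xi(0)$.
- Run B has $\delta=0$, $x_0=0$ and $\theta(t)=\bar\theta+v(\min\{t,NH\})$.

Run B belongs to $\mathcal R(N,0)$. In run A the signal $vu$ changes sign under a shift by $H$, and so does $\delta_v$. The steady-state part of $\zeta$ is invariant under this shift. Consequently $\zeta f$ is the sum of an $H$-antiperiodic function bounded by $c\Delta$ and a function of $L_1$-norm at most $c\Delta$. Therefore
$$\Big\|\int_I\zeta f\,dt\Big\|\le c\Delta H\quad\text{for all }I.\tag{22}$$
So **I** holds with $T_\varepsilon\le c_2H$, where $c_2$ does not depend on $H$ or $\varepsilon$.

On $[0,(N+1)H)$ the two runs have equal outputs and hence equal estimates, while their parameters differ by $3\gamma\varepsilon$. At each instant of this interval, the error exceeds $\gamma\varepsilon$ in at least one run. Thus
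$$\mathcal T_A(\gamma\varepsilon)+\mathcal T_B(\gamma\varepsilon)\ge(N+1)H.\tag{23}$$
For $T\ge2\pi c_2$, take the largest admissible $H\le T/c_2$. Then $H\ge T/(2c_2)$, which proves (20) with $c_1=1/(2c_2)$.

Under the premise of statement 2, $\mathcal T_A(\gamma\varepsilon)$ is finite, and it does not depend on $N$. Hence (23) gives $\liminf_N B(N,0)/N\ge H$ for every $H$.

*Statement 3.* With $\xi(0)=0$, the map from $vu$ to $f$ is a stable linear filter, so
$$\int_0^t\|\zeta f\|\,dt'\le c\int_0^t|v|\,dt'.\tag{24}$$
Let $v$ equal $\Delta$ on $[t_1,t_1+H)$ and zero elsewhere. By (24), the bound (22) holds regardless of $t_1$. After enlarging $c_2$ if necessary, the run $(\bar\theta,\delta_v)$ with $x_0=0$ belongs to $\mathcal R(0,c_2H)$. Up to time $t_1+H$, it has the same output as the unperturbed run with one switch from $\bar\theta$ to $\bar\theta+\Delta$ at $t_1$.

If $S$ existed, we could choose $H>S(1,0)$ and then $t_1>S(0,c_2H)$, both multiples of $2\pi$. At $t=t_1+S(1,0)$ the estimate would be within $\gamma\varepsilon$ of both $\bar\theta$ and $\bar\theta+\Delta$, which is impossible.

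*Statement 4.* We build $v$ from disjoint pulses of height $\Delta$ on intervals $[t^{(k)},t^{(k)}+H_k)$, with $\xi(0)=0$ and $x_0=0$. Let $v_{k-1}$ be the sum of the first $k-1$ pulses. By (24), $\delta_{v_{k-1}}$ satisfies **I**. Choose $H_k$ larger than the assumed bound on $\mathcal T(\gamma\varepsilon)$ for this perturbation. Then choose $t^{(k)}\ge k(H_1+\dots+H_k)$ beyond the previous pulse. Both numbers are taken to be multiples of $2\pi$.

Consider the run with perturbation $\delta_{v_{k-1}}$ and one switch from $\bar\theta$ to $\bar\theta+\Delta$ at $t^{(k)}$. By the choice of $H_k$, at some instant of the $k$th pulse its estimate is within $\gamma\varepsilon$ of $\bar\theta+\Delta$. The final run $(\bar\theta,\delta_v)$ has the same output up to $t^{(k)}+H_k$, so its error at that instant is at least $2\gamma\varepsilon$. This happens for every $k$, so $\tilde\theta\not\to0$. The pulses have zero density, and (24) gives $t^{-1}\int_0^t\zeta f\,dt'\to0$. ∎

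Statement 2 shows that no exact estimator retains the linear growth in $N$ of a fixed window. Statement 3 shows that exceptional intervals like those in item 2 of Theorem 1 are unavoidable, which is why alertness is measured by (4b). Statement 4 shows that the uniformity in **I** cannot be dropped.

**Corollary 1.** *Fix a system of the subclass (19), $\gamma=24$ and $\varepsilon\le\varepsilon_0$.*

1. *For finite $\nu,\nu'>0$, an estimator with $B(N,T)=O((N+1)^\nu+T^{\nu'})$ exists if and only if $1/\nu+1/\nu'\le1$.*
2. *Let $g$ satisfy (10). The proposed law has $B(N,0)=O((N+1)g(N+1))$ and, for large $T$, $B(0,T)\le cTg^{-1}(3T)$. Every estimator with $B(N,0)\le c_3(N+1)g(N+1)$ for all $N$ has, for large $T$,*
$$B(0,T)\ge\frac{c_1T}{4}\,g^{-1}\Big(\frac{c_1T}{2c_3}\Big).$$

*Proof.* The constant $c_0$ is uniformly bounded on the sets $\mathcal R(N,T)$, so the upper bounds follow from (13). In item 1 we take $g(k)=k^{\nu-1}$, for which $\tau g^{-1}(\tau)=\tau^{\nu/(\nu-1)}$. For necessity, put $T=N^{\nu/\nu'}$ in (20) and let $N\to\infty$. This gives $\nu\ge1+\nu/\nu'$.

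For the last inequality, put $N+1=\lfloor g^{-1}(c_1T/(2c_3))\rfloor$ in (20). Then $B(0,T)\ge(N+1)c_1T/2$, and it remains to use $\lfloor k\rfloor\ge k/2$ for $k\ge1$. ∎

## IV. Example

The example is analytical, and no simulations are reported. Consider the Duffing oscillator of [6]:
$$\dot x_1=x_2+\delta,\qquad \dot x_2=x_1-0.2x_2+\theta_1u-\theta_2y^3,\qquad y=x_1,$$
with $u=\sin t$ and $\theta_2>0$. Solutions are global, because $E=x_2^2/2+\theta_2y^4/4$ obeys $\dot E\le c(1+E)$ between switches. Assumption 2 holds with $P=I_2$, $M=1$, $L=-[1\ \ 2]^\top$ and $Q=\operatorname{diag}(2,\,0.4)$. For $K=-L$ and $b=[0\ \ 1]^\top$,
$$C(sI_2-A_K)^{-1}b=\frac1{s^2+1.2s+1.2}.$$

Let $\zeta$ consist of the two filtered copies of $u$, and let $\delta=0.5\sin\omega t$ with unknown $\omega>0$, $\omega\ne1$. Integration of the products of sinusoids gives $\|\int_I\zeta f\,dt\|\le c(1+|\omega-1|^{-1})$, so **I** holds. For runs with common constants in Assumption 1 and **R** and bounded $x_0$, the choice $g(k)=k$ gives exact convergence and
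$$\mathcal T(24\varepsilon)\le16\big[(N+1)^2+\tau_\varepsilon^2\big],\qquad \tau_\varepsilon\le\frac{c}{\varepsilon}\Big(1+\frac1{|\omega-1|}\Big).$$
No information about $\omega$ or $\varepsilon$ enters the observer. When both parameters are unknown, **R** remains a hypothesis on the trajectory, as C1 and C3 are in [6].

When $\theta_2$ is known, the oscillator belongs to the subclass (19). Condition **R** then holds automatically, and Theorem 3 applies. The imitating perturbation (21) solves $\dot\delta_v=-0.2\delta_v+vu$. In run A it is periodic, has amplitude $O(\varepsilon)$, and contains only odd multiples of the frequency $\pi/H$. The lower bound is thus produced by a small perturbation that shares no frequency with the input or its harmonics.

## V. Conclusion

The window of an observer with perturbation annihilation can be selected from the data. Under Assumptions 1, 2 and conditions **I**, **R**, the parameter, state and perturbation errors converge to zero for any finite number of switches, and the time in error is bounded by a multiple of the Young-type expression (1). On the subclass (19), this trade-off between the number of switches and the decorrelation time is optimal up to constants, and the uniformity in **I** cannot be dropped.

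The constants have not been optimized, and functions $g$ that violate (10) are not covered. The memory of the law grows logarithmically with time. Measurement noise is not modeled, which matters for the unbounded gain in (5), although that gain plays no part in the parameter estimation.

## References

[1] R. Carroll and D. Lindorff, "An adaptive observer for single-input single-output linear systems," *IEEE Trans. Autom. Control*, vol. 18, no. 5, 1973.

[2] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, 1977.

[3] M. Corless and J. Tu, "State and input estimation for a class of uncertain systems," *Automatica*, vol. 34, no. 6, 1998.

[4] S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, no. 7, 2017.

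[5] A. Glushchenko and K. Lastochkin, "Unbiased parameter estimation via DREM with annihilators," arXiv:2403.11076.

[6] A. Glushchenko and K. Lastochkin, "Adaptive reconstruction of nonlinear systems states via DREM with perturbation annihilation," arXiv:2403.13664.

[7] A. Glushchenko and K. Lastochkin, "Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design," arXiv:2604.21384.

[8] A. Glushchenko and K. Lastochkin, "Exact asymptotic estimation of unknown parameters of perturbed LRE with application to state observation," arXiv:2310.14073.

[9] A. Glushchenko and K. Lastochkin, "Instrumental variables based DREM for online asymptotic identification of perturbed linear systems," arXiv:2312.15631.

[10] R. Ortega, A. Bobtsov and N. Nikolaev, "Parameter identification with finite-convergence time alertness preservation," arXiv:2012.00369.

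[11] A. Glushchenko and K. Lastochkin, "Unknown piecewise constant parameters identification with exponential rate of convergence," arXiv:2203.11685.

[12] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, no. 3, 1990.

[13] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, no. 2, 1997.

[14] A. Bifet and R. Gavaldà, "Learning from time-changing data with adaptive windowing," *Proc. SIAM Int. Conf. Data Mining*, 2007.

[15] A. Mazzetto and E. Upfal, "An adaptive algorithm for learning with unknown distribution drift," arXiv:2305.02252.

[16] T. Gafni, G. Iyengar and A. Zeevi, "The cost of learning under multiple change points," arXiv:2602.11406.

[17] C. Dwork, N. Lynch and L. Stockmeyer, "Consensus in the presence of partial synchrony," *J. ACM*, vol. 35, no. 2, 1988.

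[18] T. D. Chandra and S. Toueg, "Unreliable failure detectors for reliable distributed systems," *J. ACM*, vol. 43, no. 2, 1996.

[19] T. Lattimore, "The Pareto regret frontier for bandits," *Advances in Neural Information Processing Systems*, 2015.

[20] M. Gilson and P. Van den Hof, "On the relation between a bias-eliminated least-squares (BELS) and an IV estimator in closed-loop identification," *Automatica*, vol. 37, no. 10, 2001.
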